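# The best energy-stable block Schwarz smoothers obey a fourth-root law for grid-aligned anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many local updates a multiplicative Schwarz smoother needs to be robust for two-dimensional grid-aligned anisotropic diffusion, when its blocks, ordering and relaxation weights are all optimized. We treat finite differences and bilinear finite elements in a Galerkin two-grid method with full coarsening, and measure convergence in the energy norm. Let $\epsilon$ be the anisotropy ratio, let the grid have at least $8\epsilon^{-1/2}$ cells per side, and let blocks have length at most $\ell\le\epsilon^{-1/2}$ in the strong direction. Up to constants, the least number of updates per unknown is $(\ell^2\epsilon)^{-1}$ without weights, $(\ell^2\epsilon)^{-1/2}$ with one weight in $[0,2]$, and $(\ell^2\epsilon)^{-1/4}$ when each update has its own weight in $[0,2]$. The last law is attained with the weights 1 and 2 alone. Its only exception is finite differences with $\ell=1$, where the answer is $\epsilon^{-1/2}$. The restriction to $[0,2]$ is essential: with arbitrary real weights, five point updates per unknown reproduce line smoothing in exact arithmetic.

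## 1 Introduction

We consider the anisotropic diffusion problem

$$
-u_{xx}-\epsilon u_{yy}=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega,\qquad 0<\epsilon\le1. \tag{1}
$$

For small $\epsilon$, errors that vary slowly in $x$ and rapidly in $y$ have little energy, yet a fully coarsened grid cannot represent them. Point Gauss–Seidel smoothing therefore gives a two-grid method that degenerates as $\epsilon\to0$ [2], whereas line smoothing converges uniformly [2, 3].

Krzysik, Southworth and Philip [1] asked whether overlapping local blocks can replace lines. They applied local Fourier analysis to maximally overlapping $\ell\times1$ blocks in lexicographic order. For finite differences they obtained the smoothing factor $1-\ell(\ell+1)\epsilon+\mathcal O(\epsilon^2)$, and concluded that blocks must grow like $\epsilon^{-1/2}$. They also tried a relaxation weight on $2\times2$ blocks and observed essentially no gain.

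That analysis fixes the ordering, and that experiment uses a single weight. It is natural to ask how much of the obstruction is caused by these choices. *If the ordering and the weights are chosen as well as possible, how often must each unknown be updated to obtain a robust smoother?* We focus on weights in $[0,2]$, which are exactly the energy-stable ones: the update never increases the energy of the error.

Classical theory suggests a square-root gain over Gauss–Seidel, as in successive over-relaxation (SOR) [4]. Orderings for SOR with one weight are studied in [5, 6], position-dependent weights in [7], and over-relaxed red-black smoothing in [8]. A fourth root of the condition number is known to arise when symmetric SOR is combined with polynomial acceleration [9]. That method forms linear combinations of whole iterates, however, and is not a multiplicative Schwarz method. We know of no earlier sharp bound for (1) that covers all orderings and weights.

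We find that the square root is optimal for a single weight, but that mixing weights gains a second square root. With blocks of at most two points, $\mathcal O(\epsilon^{-1/4})$ updates per unknown give a two-grid method that contracts the energy norm uniformly. On sufficiently fine grids, no energy-stable smoother with blocks of bounded length does better. Point updates also attain this rate for bilinear finite elements, but for finite differences they require order $\epsilon^{-1/2}$. Thus point and block smoothers, which degenerate in the same way in [1], can have different exponents once they are optimized. Corollary 4 gives the full classification.

Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

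### 2.1 Model problems

Let $n$ be a power of two. The unknowns lie at the $N=(n-1)^2$ nodes $(i,j)\in\{1,\dots,n-1\}^2$, and grid functions vanish on the boundary. A *row* is a set of nodes with fixed $j$. Up to scaling, both discretizations of (1) in [1] have the form

$$
A=A_x+\epsilon A_y,\qquad A_x=K\otimes M,\qquad A_y=M\otimes K,\qquad K=\operatorname{tridiag}(-1,2,-1),
$$

with the first factor acting in $x$. Here $M=I$ for finite differences (FD), and $M=\frac16\operatorname{tridiag}(1,4,1)$ for bilinear finite elements (FE).

Write $\langle u,v\rangle_A=u^\top Av$ and $\|v\|_x^2=v^\top A_xv$. Let $\delta_xv$ and $\delta_yv$ be the differences of $v$ along horizontal and vertical edges. Since $\frac13I\le M\le I$,

$$
\tfrac13\|\delta_xv\|^2\le v^\top A_xv\le\|\delta_xv\|^2,\qquad \tfrac13\|\delta_yv\|^2\le v^\top A_yv\le\|\delta_yv\|^2. \tag{2}
$$

The principal submatrix of $A$ on one row is a positive multiple of

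$$
K+\sigma_0I,\qquad \sigma_0=2\epsilon\ \text{ (FD)},\qquad \sigma_0=6\epsilon/(2-\epsilon)\ \text{ (FE)}. \tag{3}
$$

### 2.2 Two-grid method

As in [1], we use full coarsening, bilinear interpolation $P$ and the Galerkin coarse matrix. Let $\Pi_c$ be the $A$-orthogonal projection onto the range of $P$. With pre-smoother $S_1$ and post-smoother $S_2$, the error propagator is

$$
E=S_2(I-\Pi_c)S_1 .
$$

General orderings have no Fourier symbol, so we call a family of methods *robust* if $\|E\|_A\le\eta$ for a fixed $\eta<1$.

### 2.3 Weighted multiplicative Schwarz methods

A *block* $B$ is any set of nodes. Its *length* is the largest number of consecutive nodes it contains in a row, so an $\ell\times m$ rectangle has length $\ell$ for every $m$. Let $V_B$ be the space of vectors supported in $B$, and let $\Pi_B$ be the $A$-orthogonal projection onto $V_B$. If $B$ has length at most $\ell$, summing differences along rows and using (2) gives

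$$
\|v\|_\infty\le\sqrt{3\ell}\,\|v\|_x,\qquad \|v\|\le\sqrt3\,\ell\,\|v\|_x\qquad(v\in V_B). \tag{4}
$$

The *update* $(B,w)$ solves the residual equation on $B$ and adds $w$ times the correction. It maps an error $e$ to $(I-w\Pi_B)e$, and

$$
\|e\|_A^2-\|(I-w\Pi_B)e\|_A^2=w(2-w)\|\Pi_Be\|_A^2. \tag{5}
$$

A *smoother* is any finite sequence of updates, possibly with repeated blocks. It may depend on $A$, but not on the right-hand side or the iterate. If $(B_k,w_k)$ are all the updates in $S_1$ and $S_2$, the *work* is the mean number of updates per unknown,

$$
W=\frac1N\sum_k|B_k| .
$$

We distinguish three classes of methods:

- *unit weights:* every $w_k$ equals 1;
- *a common weight:* every $w_k$ equals the same $w\in[0,2]$;
- *mixed weights:* each $w_k\in[0,2]$ is arbitrary.

From now on, $\ell$ is an integer bound on the block length, and we assume

$$
1\le\ell\le\epsilon^{-1/2}\le n/8. \tag{6}
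$$

## 3 Optimal orderings and weights for Schwarz smoothing

### 3.1 Lower bounds for every ordering

**Theorem 1 (Lower bounds).** *Assume (6), and consider either discretization. Every two-grid method with blocks of length at most $\ell$ and work $W$ satisfies:*

*(a) $1-\|E\|_A\le CW\ell^2\epsilon$ for unit weights;*

*(b) $1-\|E\|_A\le CW(\ell^2\epsilon)^{1/2}$ for a common weight;*

*(c) $1-\|E\|_A\le CW^2(\ell^2\epsilon)^{1/2}$ for mixed weights;*

*(d) $1-\|E\|_A\le C(W\epsilon^{1/2})^{1/4}$ for mixed weights, if the discretization is FD and $\ell=1$.*

*Proof.* See Appendix A. ∎

The idea behind (c) is as follows. A tent of height one and width $\epsilon^{-1/2}$ on a single row has energy norm of order $\epsilon^{1/4}$. By (4), an energy-stable update of bounded length changes its nodal values by only $\mathcal O(\epsilon^{1/4})$. Removing the tent therefore takes at least order $\epsilon^{-1/4}$ visits per node. To attain this bound, a typical update must act on a fixed fraction of the energy of the *entire* tent. We now show how this can be arranged.

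### 3.2 Relaxation along a row at $\epsilon=0$

Replace $A$ by $A_x$, and let $v$ be supported on $m-1$ consecutive nodes of a row. Its differences form a vector $g\in\mathbb R^m$ with sum zero, and its energy is a constant multiple of $\|g\|^2$. An update on $k$ consecutive nodes acts on the $k+1$ incident entries of $g$ by

$$
g_i\mapsto\bar g+(1-w)(g_i-\bar g), \tag{7}
$$

where $\bar g$ is the mean of those entries.

A point update therefore *averages* two adjacent entries if $w=1$, and *swaps* them if $w=2$. A two-point update with $w=2$ is the *triple reflection* $g_i\mapsto2\bar g-g_i$. This is the inversion about the mean from Grover's search algorithm [10]. Unlike averages and swaps, it can increase $\max_i|g_i|$.

By a *rotation* we mean a rotation of three consecutive entries about the axis $(1,1,1)$. Rotations are not Schwarz updates, but short products of updates approximate them (Lemma 8).

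**Lemma 2 (Concentrating the energy).** *Let $m\ge2$ be a power of two. Some product of at most $25m^{3/2}$ swaps, $m\log_2m$ rotations and $m-1$ averages annihilates every $g\in\mathbb R^m$ with sum zero.*

*Proof.* See Appendix B.1. ∎

The construction gathers the energy of a tent into two adjacent entries, carries that pair back and forth by swaps, and finally removes it with one average. For example, with $\varphi=(1+\sqrt5)/2$,

$$
(1,1,-1,-1)\to(\varphi,1-\varphi,0,-1)\to(0,\varphi,1-\varphi,-1)\to(0,0,\sqrt2,-\sqrt2)\to0 .
$$

### 3.3 Smoothers attaining the lower bounds

**Theorem 3 (Upper bounds).** *There is an absolute constant $\eta_0<1$ with the following property. Assume (6), and consider either discretization. In each case of Table 1 there is a method with $S_1=I$ and blocks of size $k\times1$, $k\le\ell$, such that $\|E\|_A\le\eta_0$ and $W$ is at most $C$ times the listed quantity. In the third case, only the weights 1 and 2 are used.*

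| Class | Updates per unknown |
|---|---|
| Unit weights | $(\ell^2\epsilon)^{-1}$ |
| Common weight | $(\ell^2\epsilon)^{-1/2}$ |
| Mixed weights: FE with $\ell\ge1$, or FD with $\ell\ge2$ | $(\ell^2\epsilon)^{-1/4}$ |
| Mixed weights: FD with $\ell=1$ | $\epsilon^{-1/2}$ |

*Table 1. The cost of robust smoothing under assumption (6).*

*Proof.* See Appendix B.2. ∎

Theorems 1 and 3 together answer the question posed in the introduction.

**Corollary 4 (Optimal work).** *Fix $\eta\in[\eta_0,1)$ and assume (6). In each class, the least work needed for $\|E\|_A\le\eta$ with blocks of length at most $\ell$ is given by Table 1, up to factors depending only on $\eta$.*

In particular, robustness at bounded work requires $\ell$ to be of order $\epsilon^{-1/2}$, for every block shape, overlap, ordering and choice of energy-stable weights. This establishes the block size identified in [1] for a much larger class of smoothers.

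A maximally overlapping $\ell\times1$ sweep, however, has work of order $\ell$. With that budget, blocks of length of order $\epsilon^{-1/3}$, $\epsilon^{-1/4}$ and $\epsilon^{-1/6}$ are necessary and sufficient for unit, common and mixed weights, respectively.

**Remark (Spectral radius).** If $S_1$ performs the updates of $S_2$ in reverse order, then $E$ is $A$-self-adjoint and $\|E\|_A$ is its spectral radius. Adding this pre-smoother in Theorem 3 preserves the bound and doubles the work. Corollary 4 therefore also holds for the asymptotic convergence factor of symmetric cycles. For nonsymmetric cycles, our lower bounds concern the norm only.

### 3.4 Weights outside $[0,2]$

Locality alone does not imply Theorem 1.

**Proposition 5 (Unrestricted weights).** *Assume (6), and consider either discretization. If arbitrary real weights are allowed, at most five point updates per unknown reproduce a sweep of $x$-line Gauss–Seidel in exact arithmetic. The resulting two-grid method is robust.*

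*Proof.* Updates in a row fix every error that is $A$-orthogonal to the vectors supported in that row. It therefore suffices to annihilate errors supported in the row. Scale (3) to $\operatorname{tridiag}(-s,1,-s)$, with $0<s<\frac12$. An update at node $i$ subtracts $wr_i$ from the residual $r_i$ and adds $swr_i$ to $r_{i\pm1}$.

For $i=1,\dots,n-2$, update nodes $i+1,\ i,\ i+1,\ i$ with weights $1,\ -1/s,\ 1/s,\ 1$. If $(r_i,r_{i+1})=(a,0)$ after the first update, the remaining three corrections are $-a/s$, $-a/s$ and $a/s$. The two corrections at node $i$ cancel, so $r_{i-1}$ is unchanged, while $r_i$ becomes zero.

Afterwards the error is a multiple of the positive sequence defined by $y_0=0$, $y_1=1$ and $y_{i+1}=y_i/s-y_{i-1}$. Updating $i=n-1,\dots,1$ with weights $y_i/(sy_{i+1})$ sets its entries to zero one at a time. Robustness follows from Lemma 7 with $H=n$. ∎

This is the classical shooting method written as relaxation, and it inherits the instability of shooting on long rows.

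## 4 Conclusions

For grid-aligned anisotropy in two dimensions, we have determined the cost of robust energy-stable Schwarz smoothing in a two-grid method, up to constants. With blocks of bounded length, no ordering keeps this cost bounded. Mixing weights nevertheless lowers it from the SOR order $\epsilon^{-1/2}$ to $\epsilon^{-1/4}$, except for finite differences with blocks of length one.

These results identify the limits of the class of methods. We have not optimized constants or run experiments, and line smoothing remains cheaper wherever lines are available. Open questions include the corresponding exponents for rotated or variable anisotropy, and whether a simple periodic ordering can attain the fourth root.

## Appendix A Derivations of the lower bounds

### A.1 A test error

Yu, Xu and Zikatanov [2] test point Gauss–Seidel with a tent on an odd row. We use a related error, placed where the smoother does little work.

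Put $L=\lceil\epsilon^{-1/2}\rceil$, so that $L\le2\epsilon^{-1/2}\le n/4$. A *window* is a set

$$
F=\{a+1,\dots,a+2L\}\times\{j-1,j,j+1\},\qquad 0\le a<n-2L,\quad j\in\{3,7,\dots,n-5\}.
$$

Let $\partial F$ consist of its first and last columns, and put $\nu(X)=\sum_k|B_k\cap X|$.

There are at least $n^2/16$ windows. Each node lies in at most $2L$ of the sets $F$, and in at most two of the sets $\partial F$. Averaging $\nu(F)+L\nu(\partial F)$ gives a window with

$$
\nu(F)\le64LW,\qquad \nu(\partial F)\le64W. \tag{8}
$$

Fix this window and define $\xi\in V_F$ as follows. On row $j$, it equals $1$ in the first $L$ columns and $-1$ in the last $L$. On rows $j\pm1$, it equals $-\frac12$ times these values. Pairing columns at distance $L$ gives

$$
|\xi^\top v|\le L\sum\nolimits_F|\delta_xv|, \tag{9}
$$

where $\sum_F$ runs over the horizontal edges with both ends in $F$.

**Lemma 6.** *The error $e=A^{-1}\xi$ satisfies $\Pi_ce=0$, $cL^{3/2}\le\|e\|_A\le CL^{3/2}$, and*

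$$
\sum_k\|\Pi_{B_k}e\|_A\le CW(\ell^2\epsilon)^{1/4}\|e\|_A,\qquad \sum_k\|\Pi_{B_k}e\|_A^2\le CW\ell^2\epsilon\,\|e\|_A^2. \tag{10}
$$

*Proof.* On the odd row $j$, a bilinear interpolant is the average of the two adjacent rows. Hence $P^\top\xi=0$, and so $\Pi_ce=0$.

Next, $\|e\|_A=\max_v\xi^\top v/\|v\|_A$. The upper bound follows from (9), Cauchy–Schwarz and (2). For the lower bound, take $v_{a+i,j}=\min(i,L+1-i)$ for $1\le i\le L$, and $v=0$ elsewhere. Then $\xi^\top v\ge L^2/4$ and $\|v\|_A^2\le2L+2\epsilon L^3\le10L$.

Finally, $\|\Pi_Be\|_A=\max_{v\in V_B}\xi^\top v/\|v\|_A$. Since $\|\xi\|_\infty\le1$, (4) bounds this by both $\sqrt{3\ell}\,|B\cap F|$ and $\sqrt3\,\ell\,|B\cap F|^{1/2}$. Summing and using (8) gives (10). ∎

### A.2 Proof of Theorem 1(a)–(c)

List the factors of $E$ in order of application as $I-w_k\Pi_k$, including the coarse-grid correction. Starting from $e_0=e$, let $e_k$ be the successive errors. Put $\alpha_k=\|\Pi_ke\|_A$, which is zero for the coarse-grid correction, and put $D=\|e\|_A(\|e\|_A-\|Ee\|_A)$. Then

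$$
(1-\|E\|_A)\|e\|_A^2\le D\le\langle e,e-Ee\rangle_A\le\sum_kw_k\alpha_k\|\Pi_ke_{k-1}\|_A. \tag{11}
$$

**Mixed weights.** We follow the hybrid argument of [11]. Each factor is a contraction, and

$$
e_k-e=(I-w_k\Pi_k)(e_{k-1}-e)-w_k\Pi_ke .
$$

Thus $\|e_k-e\|_A\le2\sum_{i\le k}\alpha_i$, and

$$
D\le2\sum_k\alpha_k\Big(\alpha_k+2\sum_{i<k}\alpha_i\Big)=2\Big(\sum_k\alpha_k\Big)^2 .
$$

Part (c) now follows from (10).

**Unit or common weights.** Suppose that the common weight satisfies $w<2$. By (5),

$$
\sum_kw_k(2-w_k)\|\Pi_ke_{k-1}\|_A^2=\|e\|_A^2-\|Ee\|_A^2\le2D.
$$

Cauchy–Schwarz in (11) gives $D\le\frac{2w}{2-w}\sum_k\alpha_k^2$. By (10),

$$
1-\|E\|_A\le\frac{CW\ell^2\epsilon}{2-w}. \tag{12}
$$

This proves (a). Since $\ell^2\epsilon\le1$, it also proves (b) for $w\le3/2$.

For $3/2<w\le2$ we use Kahan's determinant argument [12]. We have $|\det(S_2S_1)|=(w-1)^{WN}$, and $E-S_2S_1$ has rank at most $N/4$. In the $A$-inner product, all singular values of $S_2S_1$ are at most one, and at least $3N/4$ of them are therefore at most $\|E\|_A$. Hence $\|E\|_A\ge(w-1)^{4W/3}$, which implies

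$$
1-\|E\|_A\le\tfrac83W(2-w). \tag{13}
$$

This settles $w=2$. For $w<2$, the geometric mean of (12) and (13) gives (b). ∎

### A.3 Proof of Theorem 1(d)

We may assume $0<W\le L$, since the claim is otherwise trivial. Apply either $S=S_1$ or $S=S_2$ to $e$. Write $u$ for the current error and $z=u-e$. Throughout, $\|u\|_A\le\|e\|_A$.

**One update.** Consider the update $(B,w)$, and put $t=w/2\in[0,1]$ and $r=-2\Pi_Bu$. The update replaces $z$ by $z+tr$. No two nodes of $B$ are horizontal neighbors, so $(A_xr)_q=2r_q$ for $q\in B$, and $\|r\|_A^2\ge2\|r\|^2$. By (5),

$$
\sum_{\text{updates}}t(1-t)\|r\|^2\le\tfrac12\|e\|_A^2\le CL^3. \tag{14}
$$

Let $a$ and $b$ be the entries of $\delta_xz$ to the left and right of a node $q\in B$. The equation $(A(u+r/2))_q=0$ reads

$$
r_q=b-a+\rho,\qquad \rho=-\xi_q-\epsilon(A_yv)_q,\qquad v=z+r/2 .
$$

Here $v=(I-\Pi_B)u-e$, so $\|v\|_A\le2\|e\|_A$. The vector $h=A_yv$ satisfies $\|h\|\le2\epsilon^{-1/2}\|v\|_A$ and $\|\delta_xh\|\le4\|v\|_A$. Summing differences of $h^2$ along a row gives $\|h\|_\infty^2\le2\|h\|\,\|\delta_xh\|$. Consequently

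$$
|\rho|\le1+C\epsilon^{3/4}L^{3/2}\le C .
$$

**A truncated variation.** For $R>0$, define

$$
\chi(s)=\begin{cases}|s|-s^2/(2R),&|s|\le R,\\ R/2,&|s|>R.\end{cases}
$$

This function is 1-Lipschitz and takes values in $[0,R/2]$. Moreover, $\chi(s)+s^2/(2R)$ is convex and at least $|s|$. We track $\Phi=\sum_F\chi(\delta_xz)$, which is initially zero.

The update at $q$ replaces $(a,b)$ by $(a+tr_q,\,b-tr_q)$. Put $b'=b+\rho=a+r_q$. Convexity gives

$$
\chi(a+tr_q)+\chi(b'-tr_q)\le\chi(a)+\chi(b')+t(1-t)r_q^2/R .
$$

A node $q\in F\setminus\partial F$ therefore increases $\Phi$ by at most $2|\rho|+t(1-t)r_q^2/R$. A node in $\partial F$ increases it by at most $R/2$, and other nodes leave it unchanged. Distinct nodes of $B$ affect distinct horizontal edges.

By (8) and (14), the final vector $z=Se-e$ satisfies

$$
\sum\nolimits_F|\delta_xz|\le\Phi+\frac{\|\delta_xz\|^2}{2R}\le C\Big(LW+RW+\frac{L^3}R\Big).
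$$

With $R=(L^3/W)^{1/2}$, the right side is at most $CL^{3/2}W^{1/2}$. Since $\|e+z\|_A\le\|e\|_A$, (9) and Lemma 6 give

$$
\|Se-e\|_A^2\le-2\xi^\top z\le C(W/L)^{1/2}\|e\|_A^2 .
$$

Finally, $\Pi_ce=0$ implies

$$
Ee-e=S_2(I-\Pi_c)(S_1e-e)+(S_2e-e).
$$

Thus $\|Ee-e\|_A\le C(W/L)^{1/4}\|e\|_A$, which proves (d). ∎

## Appendix B Derivations of the upper bounds

### B.1 Auxiliary results

We first reduce the problem to local solves by a standard subspace correction argument [13]. Let $H$ be a power of two with $2\le H\le n$, and cover the rows by the half-overlapping *segments*

$$
Y_{k,j}=\{(i,j):|i-kH/2|<H/2\},\qquad 1\le k<2n/H,\quad 1\le j<n.
$$

To each segment assign a *patch* $Z_{k,j}$. This is either $Y_{k,j}$ itself or its union with one of $Y_{k,j\pm1}$.

**Lemma 7 (From patches to two grids).** *Let $0<c_0\le1$ and $H\ge c_0\epsilon^{-1/2}$. Suppose that each patch $Z$ has a smoother $T$, with real weights and blocks contained in $Z$, such that $\|Tv\|_A\le\frac34\|v\|_A$ for all $v\in V_Z$. Then the concatenation $S$ of these smoothers, in any order, satisfies $\|S(I-\Pi_c)\|_A^2\le1-c\,c_0^2$.*

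*Proof.* Let $\Pi_ce=0$. Let $J$ be one-dimensional linear interpolation from the even nodes. It satisfies $\|J\|\le\sqrt2$, $\|\delta Jy\|\le\|\delta y\|$ and $\|y-Jy\|\le\|\delta y\|$. Hence $v=e-(J\otimes J)e$ obeys

$$
\langle e,v\rangle_A=\|e\|_A^2,\qquad \|\delta_xv\|^2+\epsilon\|v\|^2\le C\|e\|_A^2 .
$$

Number the patches by $\mu$ in the order visited. On each row, take a nonnegative piecewise linear partition of unity subordinate to the segments, with slopes at most $2/H$. This gives $v=\sum_\mu v_\mu$ with $v_\mu\in V_{Z_\mu}$ and

$$
\sum_\mu\|v_\mu\|_A^2\le C\big(\|\delta_xv\|^2+(H^{-2}+\epsilon)\|v\|^2\big)\le Cc_0^{-2}\|e\|_A^2 .
$$

Let $e_\mu$ be the error after patch $\mu$, and put $d_\mu=e_{\mu-1}-e_\mu$ and $\beta_\mu=\|\Pi_{Z_\mu}e_{\mu-1}\|_A$. Each local smoother preserves its patch space and fixes the $A$-orthogonal complement. Therefore

$$
d_\mu\in V_{Z_\mu},\qquad \|d_\mu\|_A\le2\beta_\mu,\qquad \|e\|_A^2-\|Se\|_A^2\ge\tfrac7{16}\sum_\mu\beta_\mu^2 .
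$$

Each patch space is $A$-orthogonal to all but at most 21 patch spaces, so

$$
\|e\|_A^2=\sum_\mu\langle e_{\mu-1},v_\mu\rangle_A+\sum_{\lambda<\mu}\langle d_\lambda,v_\mu\rangle_A\le C\Big(\sum_\mu\beta_\mu^2\Big)^{1/2}\Big(\sum_\mu\|v_\mu\|_A^2\Big)^{1/2}.
$$

Thus $\sum_\mu\beta_\mu^2\ge c\,c_0^2\|e\|_A^2$, and the claim follows. ∎

**Proof of Lemma 2.** Let $a^{[k]}$ denote $k$ consecutive copies of $a$. We first annihilate $h_k=(1^{[k]},(-1)^{[k]})$ using operations on these $2k$ entries only. Between steps, the vector will have the form

$$
\big(1^{[a]},\,0^{[b]},\,x,\,y,\,0^{[b']},\,(-1)^{[a']}\big).
$$

Initially $(x,y)=(1,-1)$ is the middle pair. Two swaps move the pair past a zero.

When the pair is adjacent to the remaining $1$'s or $-1$'s, it can absorb one of them:

$$
(1,x,y)\to(x',y',0)\qquad\text{or}\qquad(x,y,-1)\to(0,x',y').
$$

Let $\Sigma$ and $Q$ be the sum and the sum of squares of the original triple. Real $x',y'$ with the same sum and sum of squares exist whenever $\Sigma^2\le2Q$. In that case a rotation about $(1,1,1)$ maps the first triple to the second.

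Proceed in rounds $r=1,2,\dots$. In round $r$, absorb $r$ entries on the left, cross the zeros, absorb $r$ entries on the right, and cross back. The final round may absorb fewer entries, equally many on each side.

At the start of round $r$ we have $x+y=0$ and $x^2+y^2=2+r(r-1)$. Every absorption in that round is therefore possible, because

$$
\Sigma^2\le r^2\le4+2r(r-1)\le2Q .
$$

There are at most $\sqrt{2k}+1$ rounds, each using at most $8k$ swaps. So after at most $20k^{3/2}$ swaps and $2k-2$ rotations, only a pair $(x,-x)$ remains. One average removes it.

The resulting linear map annihilates $h_k$ and fixes constant vectors. It therefore replaces any vector that is constant on each half by its mean. Apply it to each of the $m/(2k)$ consecutive groups of $2k$ entries, successively for $k=1,2,4,\dots,m/2$. By induction, every $g$ is replaced by its mean. The number of swaps is at most $10m\sum_k\sqrt k\le25m^{3/2}$, and the other two counts follow in the same way. ∎

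To approximate rotations we use the Solovay–Kitaev theorem [14, Theorem 1]:

> If a finite, inverse-closed set generates a dense subgroup of $SU(2)$, then every element of $SU(2)$ lies within $\gamma\in(0,\frac12]$, in operator norm, of a word of length $\mathcal O(\log^4(1/\gamma))$. The implied constant depends only on the set.

Lifting through the double cover gives the same statement for $SO(3)$. Below, $\Pi_B^0$ denotes the $A_x$-orthogonal projection onto $V_B$.

**Lemma 8 (Rotations from updates).** *Let $0<\gamma\le\frac12$.*

*(i) If $m\ge4$, every rotation of three consecutive entries in $\mathbb R^m$ lies within $\gamma$ of a product of at most $C\log^4(1/\gamma)$ swaps and triple reflections.*

*(ii) For FE, use the $A_x$-inner product. Let $\phi_1,\phi_2$ be the coordinate vectors of two horizontal neighbors, and let $\phi_3$ be that of a vertical neighbor of the first. Every rotation of $\operatorname{span}(\phi_1,\phi_2)$, extended by the identity on the orthogonal complement, lies within $\gamma$ of a product of at most $C\log^4(1/\gamma)$ point reflections $I-2\Pi^0_{\{q\}}$ at these three nodes.*

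*Proof.* In each case we work in a three-dimensional space whose orthogonal complement is fixed. It suffices to generate two rotations of infinite order with different axes. The closure of the group they generate then contains two distinct circle subgroups, and so equals $SO(3)$.

A rotation through $\vartheta$ has infinite order if $2\cos\vartheta$ is rational but not an integer, since finite order would make $2\cos\vartheta$ an algebraic integer.

For (i), take four consecutive entries containing the given three, and consider the vectors on them with sum zero. The two triple reflections are half-turns about $(3,-1,-1,-1)$ and $(-1,-1,-1,3)$. The cosine between these axes is $-1/3$. Their product therefore has axis $(0,1,-1,0)$ and $2\cos\vartheta=-14/9$. Conjugating by the swap of the first two entries changes the axis.

For (ii), work in $\operatorname{span}(\phi_1,\phi_2,\phi_3)$. The cosine between $\phi_1$ and $\phi_3$ is $1/4$. The product of their reflections therefore rotates $\operatorname{span}(\phi_1,\phi_3)$ with $2\cos\vartheta=-7/4$. Reflection in $\phi_2$ maps $\phi_1$ to $\phi_1+\phi_2$, so conjugating by it changes the plane of rotation.

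Neither configuration depends on $\epsilon$, $n$ or the position, so the constants are absolute. ∎

**Lemma 9 (Restoring $\epsilon$).** *Let $T$ be a smoother with weights in $[0,2]$ and blocks $B_k$ of length at most $\ell$, all contained in a patch $Z$. Let $T^0$ be the same product with $\Pi^0_{B_k}$ in place of $\Pi_{B_k}$. Then, for $v\in V_Z$,*

$$
\|Tv\|_A\le(1+12\epsilon H^2)^{1/2}\|T^0v\|_x+24\epsilon\sqrt{H\ell}\,\Big(\sum_k|B_k|\Big)\|v\|_x .
$$

*Proof.* Let $B$ be one of the blocks, let $u\in V_Z$, and put $d=(\Pi_B-\Pi_B^0)u$. The absolute row sums of $A_y$ are at most 4. Applying (4) to both $Z$ and $B$ gives

$$
\|d\|_A^2=\epsilon(u-\Pi_B^0u)^\top A_yd\le4\epsilon\,\|u-\Pi_B^0u\|_\infty\,|B|\,\|d\|_\infty\le12\epsilon\sqrt{H\ell}\,|B|\,\|u\|_x\|d\|_A .
$$

Expand $T-T^0$ as a telescoping sum. Each term has factors of $T$ on the left, one difference $-w_k(\Pi_{B_k}-\Pi_{B_k}^0)$, and factors of $T^0$ on the right. The left factors contract $\|\cdot\|_A$. The right factors preserve $V_Z$ and contract $\|\cdot\|_x$. This bounds $\|(T-T^0)v\|_A$ by the second term in the statement.

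Finally, (4) gives $\|u\|_A^2\le(1+12\epsilon H^2)\|u\|_x^2$ on $V_Z$. Apply this to $u=T^0v$. ∎

### B.2 Proof of Theorem 3

**Unit and common weights.** These cases reduce to classical SOR. Let $p$ be the largest power of two with $2p-1\le\ell$, so that $\ell/4<p\le\ell$. On one row, sweep from left to right over the blocks $\{i:|i-kp|<p\}$, $1\le k<n/p$. Use the weight $w=2/(1+\tau)$, where $0<\tau\le1$.

Write $2+\sigma_0=2\cosh\kappa$ in (3), and define

$$
\psi_k(i)=\sinh\big(\kappa\max\{p-|i-kp|,0\}\big).
$$

The vectors supported in the row split $A$-orthogonally into the span of the $\psi_k$ and the spaces supported strictly between consecutive multiples of $p$. The sweep multiplies each of the latter by $1-w$ once or twice. It thus removes at least the fraction $w(2-w)\ge\tau$ of their energy.

On the span of the $\psi_k$, the sweep is point SOR for their Gram matrix. This matrix is a positive multiple of $G=K+\sigma I$, where

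$$
\sigma=2\cosh(p\kappa)-2\ge p^2\sigma_0\ge2p^2\epsilon .
$$

Suppose that the sweep maps a coefficient vector $z$ to $z-d$, and let $U$ be the upper shift matrix. Then

$$
\Big(\frac{2+\sigma}{w}I-U^\top\Big)d=Gz,\qquad \|z\|_G^2-\|z-d\|_G^2=\tau(2+\sigma)\|d\|^2 .
$$

We have $0\le(2+\sigma)/w-1\le\tau+\sigma$, as well as $\|(I-U)z\|\le\|z\|_G$ and $\|z\|\le\sigma^{-1/2}\|z\|_G$. Multiplying the first identity by $z^\top$ therefore gives

$$
\|z\|_G\le(1+\sigma^{1/2}+\tau\sigma^{-1/2})\|d\| .
$$

Altogether, a sweep removes at least the fraction $\tau/[3(1+\tau^2/\sigma)]$ of the energy of any error supported in the row.

This fraction is at least $c\,\ell^2\epsilon$ for $\tau=1$, and at least $c\,\ell\sqrt\epsilon$ for $\tau=p\sqrt\epsilon$. Each sweep updates a node at most twice. Repeat it until the norm contracts by $3/4$, and apply Lemma 7 with $H=n$ and $c_0=1$. This proves the first two cases of Table 1. The fourth case follows from the second with $\ell=1$.

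**The fourth-root case.** If $\ell\ge2$, let $p$ be the largest power of two with $3p-1\le\ell$. If $\ell=1$, let $p=1$. In both cases $p>\ell/6$ and $2p-1\le\ell$.

Let $c_0\le1$ be an absolute constant, to be fixed below. Let $H$ be the smallest power of two with

$$
H\ge\max\{2p,\ c_0\epsilon^{-1/2}\}.
$$

Then $H\le2\epsilon^{-1/2}\le n$.

If $H=2p$, every segment is an admissible block. One update of weight 1 on each segment meets the hypothesis of Lemma 7, with $W\le2$.

Otherwise $m=H/p\ge4$ and $\epsilon H^2<4c_0^2$. On each patch we construct a smoother with weights 1 and 2 such that

$$
\|T^0v\|_x\le\tfrac12\|v\|_x\quad(v\in V_Z),\qquad \sum_k|B_k|\le C_1H\sqrt{H/\ell}, \tag{15}
$$

where $C_1$ does not depend on $c_0$. Put $\gamma=1/(8m\log_2m)$.

*Case $\ell\ge2$.* Take the segments themselves as patches. Divide the $H$ edges of a segment into $m$ groups of $p$ edges. If $p>1$, first update the $p-1$ interior nodes of each group with weight 1. By (7), the differences are then constant on each group.

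On these $m$ constants, an update of the $2p-1$ interior nodes of two adjacent groups is an average for $w=1$ and a swap for $w=2$. An update of the $3p-1$ interior nodes of three adjacent groups is a triple reflection for $w=2$.

Apply Lemma 2, replacing each rotation by its approximation from Lemma 8(i). All factors are contractions, so the approximation errors add, and $T^0$ has norm at most $1/8$ on $V_Z$. The block sizes sum to at most

$$
H+Cp\,(m^{3/2}+m\log^5m)\le Cp\,m^{3/2}=CH\sqrt{H/p}.
$$

This proves (15).

*Case FE with $\ell=1$.* Let the patch consist of a segment $Y$ and a vertical neighbor $Y'$. Apply Lemma 2 to $Y$, extending each operation by the identity on the $A_x$-orthogonal complement of $V_Y$. The product is $I-\Pi_Y^0$. Then do the same for $Y'$.

On $V_Z$, the matrix $A_x$ is $K\otimes\frac16\begin{pmatrix}4&1\\1&4\end{pmatrix}$, with $K$ of order $H-1$. The two complementary projections act only on the second factor, where they project onto lines meeting at an angle with cosine $1/4$. Hence $(I-\Pi^0_{Y'})(I-\Pi_Y^0)$ has norm $1/4$ on $V_Z$.

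Replace the rotations using Lemma 8(ii), with the third node taken from the other row of the patch. This changes the product by at most $1/4$ and uses at most $Cm^{3/2}$ point updates in total. Again (15) holds.

*Completion.* Lemma 9 and (15) give

$$
\|Tv\|_A\le\Big(\tfrac12\big(1+48c_0^2\big)^{1/2}+96C_1c_0^2\Big)\|v\|_A\qquad(v\in V_Z).
$$

Fix $c_0$ so that the factor on the right is at most $3/4$. Lemma 7 then bounds $\|E\|_A$ by an absolute constant below one. There are at most $2n(n-1)/H$ patches, so

$$
W\le C\sqrt{H/\ell}\le C(\ell^2\epsilon)^{-1/4}.
$$

Taking $\eta_0$ to be the largest of the contraction bounds obtained above completes the proof. ∎
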